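# From Linear to Universal: Nonlinearly Correlated Noise Lets DP-SGD Simulate Every Pure-DP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private SGD (DP-SGD) sees its data only through sums of clipped gradients, to which it adds noise drawn without looking at the data. That noise is almost always Gaussian, a choice known to be nearly optimal for releasing one sum. To our knowledge, it has been open whether it is nearly optimal for a whole training run, and whether any noise gives gradient perturbation the power of general private algorithms.

We answer both questions. To ordinary Gaussian DP-SGD we append one data-free step, whose noise is centered at a nonlinear function of the earlier noise. For every architecture, this raises the privacy parameter by a factor that can be taken arbitrarily close to one. With a suitable architecture, two epochs on $\tilde O(m^3)$ examples then approximate the output distribution of any pure-DP algorithm on $m$ i.i.d. examples. A variant learns parities in polynomial time at every batch size.

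Gaussian noise is therefore exponentially suboptimal. Our noise learns $d$-bit parities from $O(d^2\log d)$ examples. Jointly Gaussian noise needs $2^{\Omega(d)}$ examples for any number of epochs, and every noise needs $2^{\Omega(d)}$ for a single epoch.

## I. Introduction

Private deep learning follows one template: clip the per-example gradients, sum them, and add noise [2], [3]. The noise depends on neither the data nor the model, so the guarantee survives a provider who designs the model maliciously.

This template appears to be restrictive. General private algorithms learn $d$-bit parities from $O(d)$ examples and select among $M$ hypotheses from $O(\log M)$ examples [8]. Methods built on noisy sums do far worse in the settings where they have been analyzed [9], [10]. Changing the noise does not look like a remedy, since Gaussian noise is close to optimal for a single sum [6], [7]. We ask:

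> *Is there a data-independent noise, private for every architecture, with which gradient perturbation is as powerful as general private learning?*

We show that there is, taking pure DP as the benchmark and allowing polynomially more examples.

Our starting point is the analysis of gradient inversion by Riess et al. [1]. They observe that whoever controls the architecture controls the function being privatized. A linear layer copies its input into the gradient, and undoing this encoding analytically leaves a Gaussian mean estimation problem. We use the same steps for learning. Our layer writes an encoding that depends on earlier noisy gradients, and the mean left after decoding is an arbitrary joint statistic of many examples.

| Noise | Epochs | Examples |
|---|---|---|
| Any | 1 | $\Omega(2^{d/2})$ |
| Jointly Gaussian | Any | $\Omega(2^{d/3})$ |
| Ours, batch size one | 2 | $O(d^2\log d)$ |
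| Ours, any batch size, polynomial time | $2d$ | $\mathrm{poly}(d)$ |

*Table I. Examples needed to learn a $d$-bit parity when a constant privacy budget must hold for every architecture.*

We make three contributions:

- We construct a task-independent noise with which two epochs simulate every pure-DP algorithm (Theorem IV.2).
- We give a polynomial-time version that learns parities for every batch size and data order (Theorem IV.4).
- We show that neither the non-Gaussianity nor the second epoch can be dropped (Theorems V.1 and V.2).

Section II gives background and Section III develops the construction. Section IV states the main results, Section V compares them with the alternatives, and Section VI discusses their scope. Proofs are in the Appendix.

## II. Background

### A. Related work

One line of work asks which noise to add. Nikolov and Tang [6] show that Gaussian noise is nearly optimal for unbiased private mean estimation. Wei et al. [7] prove its asymptotic optimality among additive noises for one high-dimensional query. Correlating the noise across steps improves training [4], [5], but these correlations are linear, so the noise remains jointly Gaussian.

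A second line studies what restricted private algorithms can learn. Cheu and Ullman [9] prove an $\Omega(2^{d/2})$ bound for agnostic parity learning in the pan-private and robust shuffle models. Our lower bounds build on their hybrid argument. Asi et al. [10] prove lower bounds for selection from aggregates with Gaussian noise.

The positive results that we know relax the template. Steinke [11] and Leeman and Manurangsi [12] solve selection by adding Gaussian noise to *nonlinear* functions of the dataset. Beimel et al. [13] obtain general computation in the interactive shuffle model, with an honest majority of users following a prescribed protocol. Abbe and Sandon [14] and Abbe et al. [15] show that non-private SGD is universal by extracting whole examples from gradients, which privacy forbids.

Several of our tools are borrowed. Multiplying masked values is Beaver's technique [16], and our forward and backward passes resemble the programs of Ben-Or and Cleve [17]. The new constraint is that the holder of the masks receives no messages, while privacy must survive arbitrary deviations by the model. Statistics of disjoint blocks appear in sample-and-aggregate [18] and in $k$-wise queries [19]. The passage from a private algorithm to a reproducible output follows Bun et al. [20].

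### B. Differential Privacy

*1) Pure DP.* An algorithm is $\varepsilon$-DP if replacing one example changes the probability of every event by a factor of at most $e^\varepsilon$. Running it on $m$ examples drawn without replacement from $k$ gives an $\varepsilon'$-DP algorithm with $e^{\varepsilon'}-1=(m/k)(e^\varepsilon-1)$ [22].

*2) $\mu$-GDP.* For training runs, two datasets are adjacent if one results from the other by replacing an example with a symbol $\bot$ whose gradient is zero. A mechanism is $\mu$-GDP if its outputs on adjacent datasets are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. We use two facts from [21].

- An adaptive sequence of Gaussian mechanisms with variance $\sigma^2$ and $\ell_2$-sensitivities $\Delta_t$ is $\sigma^{-1}(\sum_t\Delta_t^2)^{1/2}$-GDP.
- The output laws $\nu,\nu'$ of a $\mu$-GDP mechanism on adjacent datasets satisfy $\int(d\nu/d\nu')^2\,d\nu'\le e^{\mu^2}$.

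## III. Computing Through the Noise

### A. A canonical example

Suppose two examples are bits $x_1,x_2$, and every released bit is masked by a noise bit $e_t$. Working over $\mathbb F_2$, visit the first example, then the second, then the first again:
$$y_1=x_1+e_1,\qquad (y_2,y_3)=(x_2+e_2,\;y_1x_2+e_3),\qquad y_4=y_2x_1+e_4.$$
Each step uses one example and earlier outputs. For $Q(u)=u_1u_2+u_3+u_4$, expanding $e_1e_2=(y_1+x_1)(y_2+x_2)$ gives
$$Q(y)+Q(e)=x_1x_2.$$
A noisy hint about $Q(e)$, a function of the noise alone, is thus a noisy hint about a product of two examples.

The identity extends to matrix products. Fix widths $w_0,\dots,w_L$ with $w_0=w_L=1$, and set $r_1=1$ and $r_{j+1}=w_j+r_j$. A *tape* is a sequence
$$u=(u_1,\dots,u_L,u'_L,\dots,u'_1),\qquad u_j\in\mathbb F_2^{r_j\times w_j},\quad u'_j\in\mathbb F_2^{r_j}.$$
Define $Q_j(u)\in\mathbb F_2^{r_j}$ by
$$Q_L=u_L+u'_L,\qquad Q_j=u_jQ_{j+1}^{\uparrow}+Q_{j+1}^{\downarrow}+u'_j,\tag{1}$$
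where $\uparrow$ takes the first $w_j$ entries and $\downarrow$ the remaining $r_j$. Put $Q=Q_1\in\mathbb F_2$. This polynomial depends only on the widths.

**Lemma III.1.** *Let $M_j\in\mathbb F_2^{w_{j-1}\times w_j}$ and let $e$ be any tape. Generate $y=a+e$ in tape order, where, for $1\le j<L$,*
$$a_1=M_1,\quad a_{j+1}=\begin{pmatrix}I\\ y_j\end{pmatrix}M_{j+1},\quad a'_L=0,\quad a'_j=a_jQ^{\uparrow}_{j+1}(y).\tag{2}$$
*Then $Q(y)+Q(e)=M_1\cdots M_L$. Both $a_j$ and $a'_j$ are linear in $M_j$, with coefficients determined by earlier entries of $y$.*

*Proof.* See Appendix A.

### B. Threat model

Examples lie in a finite set $\mathcal X$, and we normalize the clipping norm to one. A *schedule* is a sequence of batches $B_t\subseteq\{1,\dots,n\}$, fixed by the trainer. Before training, the trainer draws the entire noise sequence $(\xi_t)$ independently of everything else. Step $t$ releases
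$$Y_t=\sum_{i\in B_t}\phi_t(X_i;Y_{<t})+\xi_t\in\mathbb R^p,\qquad\|\phi_t\|_2\le1,\tag{3}$$
where $\phi_t$ is the clipped per-example gradient.

The model provider chooses each step's model from the earlier releases and public coins, and computes the final output from them as well. We call the measurable maps $(\phi_t)$ an *architecture*. Every such map can occur, by the linear-layer construction of [1]: a layer with weights $\vartheta$ on frozen features $\phi_t(X)$, trained with loss $\langle\vartheta,\phi_t(X)\rangle$, has gradient $\phi_t(X)$.

**Definition III.2.** A noise law is *$\mu$-safe* for a schedule if the full transcript $(Y_t)$ is $\mu$-GDP for every architecture.

If each example occurs in at most $E$ batches, independent $\mathcal N(0,\sigma^2I)$ noise is $\mu$-safe for $\sigma=\sqrt E/\mu$.

### C. Nonlinear noise under DP

Let $z_1,\dots,z_{T+1}$ be independent $\mathcal N(0,\sigma^2I)$ vectors, and write $z=(z_1,\dots,z_T)$. We use
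$$\xi_t=z_t\quad(t\le T),\qquad \xi_{T+1}=z_{T+1}+\Psi(z),\qquad B_{T+1}=\emptyset.\tag{4}$$
Call $v=(v_1,\dots,v_T)$ *admissible* if there is an index $i$ with $\|v_t\|_2\le\mathbf 1\{i\in B_t\}$ for all $t$.

**Proposition III.3.** *Let $\sigma=\sqrt E/\mu$. If $\|\Psi(z+v)-\Psi(z)\|_2\le\theta\sqrt E$ for all $z$ and all admissible $v$, then the noise (4) is $\sqrt{1+\theta^2}\,\mu$-safe.*

*Proof.* See Appendix A.

We store tapes in the low-order digits of real coordinates. Let $N$ be the number of bits in a tape, and set $h=\min(\sigma,N^{-1/2})$ and $\Lambda=6N/h$. For $\zeta\in\mathbb R^N$, define
$$b(\zeta)=\lfloor\zeta/h\rfloor\bmod2,\qquad W(\zeta)=\min\Big(1,\;\Lambda\min_l\operatorname{dist}(\zeta_l,h\mathbb Z)\Big),$$
$$F(\zeta)=W(\zeta)\,(-1)^{Q(b(\zeta))}.$$

**Lemma III.4.** *The function $F$ is bounded by one in absolute value and is $\Lambda$-Lipschitz. If the coordinates of $\zeta$ are centered Gaussians of variance at least $\sigma^2$, then $\mathbb EW(\zeta)\ge1/2$.*

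*Proof.* See Appendix A.

We will extract from $z$ independent Gaussian vectors $z^1,\dots,z^K\in\mathbb R^N$ of this kind, one per tape, and take
$$\Psi(z)=\lambda\,\big(F(z^1),\dots,F(z^K)\big)\tag{5}$$
for a scale $\lambda>0$. Vectors are padded with zeros to dimension $p$.

### D. Decoding: a mean estimation problem

Let $S_g$ be a block of examples, and let $f(S_g)=M_1\cdots M_L$ be a Boolean function of it. Let $Y^g$ be extracted from the transcript in the same way as $z^g$ is from $z$. We say that tape $g$ is *written for $f$* if $(Y^g-z^g)/h$ is an integer vector congruent modulo two to the shifts (2), computed with $y=b(Y^g)$.

In that case $b(Y^g)=a+b(z^g)$ and $W(Y^g)=W(z^g)$. By Lemma III.1, the provider can compute
$$\hat f_g:=\frac{(-1)^{Q(b(Y^g))}}{\lambda}\,Y_{T+1,g}=W(z^g)\,(-1)^{f(S_g)}+\frac\sigma\lambda Z_g.\tag{6}$$
Here $Z_g=\pm z_{T+1,g}/\sigma$, with a sign determined by the first $T$ steps. The $Z_g$ are therefore independent standard Gaussians, independent of $z$ and the data.

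**Proposition III.5.** *Suppose $R$ tapes are written for $f$ on i.i.d. blocks that are independent of the noise. Let $c\in[-1,1]$ satisfy $|\mathbb E(-1)^f-c|\ge1/4$. Then $\sum_g\big(\hat f_g-cW(Y^g)\big)$ has the sign of $\mathbb E(-1)^f-c$, except with probability at most*
$$\exp\!\Big(-\frac{R}{128\,(1+\sigma^2/\lambda^2)}\Big).$$

*Proof.* See Appendix A.

## IV. The Power of Nonlinear Noise

Throughout this section, $\mu,\theta\in(0,1]$ and $\beta\in(0,1/3)$. The examples are i.i.d. from an unknown distribution $D$.

### A. Universality in two epochs

The *two-epoch schedule* has batch size one and visits $X_1,\dots,X_n,X_n,\dots,X_1$. The data-free step follows.

**Theorem IV.1.** *Fix $k,\ell\ge1$, and let $n=k\ell R$ with $R=\lceil640(\theta\mu)^{-2}\ln(\ell/\beta)\rceil$. There is a noise law that is $\sqrt{1+\theta^2}\,\mu$-safe for the two-epoch schedule and has the following property.*

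*For any $f_1,\dots,f_\ell:\mathcal X^k\to\{0,1\}$ and $c\in[-1,1]$, there is an architecture that, for every $D$, with probability at least $1-\beta$, finds the sign of every difference $\mathbb E_{D^k}(-1)^{f_j}-c$ whose absolute value is at least $1/4$.*

*Proof.* See Appendix B.

Although each gradient involves one example, the $f_j$ are arbitrary functions of $k$ examples. This leads to our main result.

**Theorem IV.2.** *For every $m$, there are $n=\tilde O\big(m^3/(\beta\theta\mu)^2\big)$ and a noise law that is $\sqrt{1+\theta^2}\,\mu$-safe for the two-epoch schedule, with the following property.*

*For every $1$-DP algorithm $\mathcal A$ on $\mathcal X^m$ with finite range, there is an architecture whose output, for every $D$, is within total variation distance $3\beta$ of $\mathcal A(S)$ with $S\sim D^m$.*

*Proof.* See Appendix B.

The notation $\tilde O$ hides logarithms of $m$ and $1/\beta$ only. In particular, $n$ depends on neither $|\mathcal X|$ nor the range of $\mathcal A$, and one noise law serves all algorithms. Replacing $1$-DP by $\varepsilon$-DP for another constant $\varepsilon$ changes only constants. Taking $\mathcal A$ to be the generic learner of [8], two epochs agnostically learn any finite class $\mathcal H$ to constant accuracy from $\tilde O(\log^3|\mathcal H|)$ examples.

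### B. Learning parities

For $s\in\mathbb F_2^d$, let $D_s$ be the law of $(x,\langle s,x\rangle)$ with $x$ uniform in $\mathbb F_2^d$.

**Corollary IV.3.** *With a $\sqrt{1+\theta^2}\,\mu$-safe noise, two epochs on $O\big(d^2\log(d/\beta)/(\theta\mu)^2\big)$ examples from $D_s$ recover $s$ with probability at least $1-\beta$.*

*Proof.* See Appendix B.

These architectures are exponentially wide, and their privacy proof uses the fact that the schedule confines each example to one tape. For parities we can remove both restrictions.

**Theorem IV.4.** *There is $n=\mathrm{poly}(d,1/\theta,1/\mu,\log(1/\beta))$ with the following property. Take any schedule of $2d$ epochs, each using every example exactly once, followed by the data-free step. There are a $\sqrt{1+\theta^2}\,\mu$-safe noise and an architecture that recover $s$ from $D_s$ with probability at least $1-2\beta-n^22^{-d}$.*

*Sampling the noise, computing the gradients and decoding take $\mathrm{poly}(n)$ arithmetic operations. None of these uses the order of the examples.*

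*Proof.* See Appendix B.

This covers full-batch training, where a malicious architecture can let every example affect every tape.

## V. Both Ingredients Are Necessary

The following baselines make the separation in Table I self-contained. In both, $s$ is uniform in $\mathbb F_2^d$, the $n$ examples come from $D_s$, and $\hat s$ is computed from the transcript of any architecture.

### A. Comparison to Gaussian noise

**Theorem V.1.** *For any schedule, if the noise sequence is a non-degenerate Gaussian vector and is $\mu$-safe, then*
$$\mathbb P(\hat s=s)\le2^{-d}+2n\,\big(e^{5\mu^2}2^{-d}\big)^{1/3}.$$

*Proof.* See Appendix C.

This applies to the first $T$ steps of our own construction, so those steps alone do not identify $s$. The last release alone is independent of the data. Only the combination reveals $s$.

### B. Comparison to a single epoch

**Theorem V.2.** *If every example occurs in exactly one batch, then for every $\mu$-safe noise law,*
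$$\mathbb P(\hat s=s)\le2^{-d}+\tfrac n2\,\big(e^{\mu^2}2^{-d}\big)^{1/2}.$$

*Proof.* See Appendix C.

## VI. Discussion & Conclusion

Clipped per-example gradients, data-independent noise, public iterates and privacy against a malicious architecture are together compatible with universal pure-DP learning. Lower bounds for multi-epoch training must therefore use more about the noise than its privacy guarantee. Optimality for one query does not carry over to an adaptive run.

These are results about what is possible, and we do not propose the construction as a practical optimizer. The provider chooses each step's model freely, which is more general than plain gradient updates on a fixed network. The universality theorem bounds examples but not computation, and the polynomial in Theorem IV.4 has a large degree. We treat fixed schedules and do not analyze Poisson sampling.

Two questions remain. We do not know whether the cubic overhead in Theorem IV.2 can be reduced. We also do not know whether non-Gaussian noise that is *independent* across steps can learn parities from polynomially many examples.

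## References

[1] A. Riess, K. Schwethelm, J. Kaiser, T. T. Mueller, J. A. Schnabel, D. Rueckert, A. Ziller. From mean to extreme: Formal differential privacy bounds on the success of real-world data reconstruction attacks. arXiv:2402.12861.

[2] S. Song, K. Chaudhuri, A. Sarwate. Stochastic gradient descent with differentially private updates. GlobalSIP, 2013.

[3] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[4] P. Kairouz et al. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.

[5] S. Denisov et al. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS, 2022.

[6] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024.

[7] Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.

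[8] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[9] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC, 2021.

[10] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789.

[11] T. Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.

[12] E. Leeman, P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. FORC, 2026.

[13] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC, 2020.

[14] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[15] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.

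[16] D. Beaver. Efficient multiparty protocols using circuit randomization. CRYPTO, 1991.

[17] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput., 1992.

[18] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[19] V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. ITCS, 2017.

[20] M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.

[21] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[22] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS, 2018.

[23] M. Mahajan, V. Vinay. Determinant: Combinatorics, algorithms, and complexity. Chicago J. Theor. Comput. Sci., 1997.

[24] C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.

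[25] T. Holenstein. Parallel repetition: Simplifications and the no-signaling case. STOC, 2007.

## Appendix

### A. Proofs for Section III

**Proof of Lemma III.1.** The function $Q_{j+1}$ involves only tape entries with index at least $j+1$, and these precede $u'_j$. So (2) is well defined, and linearity in $M_j$ is immediate.

Let $G_j=M_{j+1}\cdots M_L$, with $G_L=1$. We prove by downward induction that
$$Q_j(y)+Q_j(e)=a_jG_j.$$
For $j=L$, the left side is $a_L+a'_L=a_L$.

Assume the identity for $j+1$. By (2), its right side is $(G_j,\;y_jG_j)$. Writing $P=Q^\uparrow_{j+1}(y)$, we get
$$Q^\uparrow_{j+1}(e)=P+G_j,\qquad Q^\downarrow_{j+1}(y)+Q^\downarrow_{j+1}(e)=y_jG_j.$$
Substituting into (1) gives
$$Q_j(y)+Q_j(e)=y_jP+e_j(P+G_j)+y_jG_j+a_jP=a_jG_j,$$
because $y_j+e_j=a_j$. The case $j=1$ is the claim. ∎

**Proof of Proposition III.3.** Fix the architecture, its coins, and two datasets adjacent at position $i$. Given the past, each of the first $T$ steps is a Gaussian mechanism. Its sensitivity is at most one if $i\in B_t$ and zero otherwise.

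Given the dataset and $Y_{\le T}$, equation (3) determines $z$. For the same $Y_{\le T}$, the two datasets give values of $z$ that differ by an admissible vector. The last step is thus a Gaussian mechanism of sensitivity at most $\theta\sqrt E$. Composition gives the parameter $\sqrt{E+\theta^2E}/\sigma$. ∎

**Proof of Lemma III.4.** The function $W$ takes values in $[0,1]$ and is $\Lambda$-Lipschitz. This gives the Lipschitz bound for $F$ when $b(\zeta)=b(\zeta')$. Otherwise, a point of $h\mathbb Z$ lies between $\zeta_l$ and $\zeta'_l$ for some $l$, so
$$|F(\zeta)-F(\zeta')|\le W(\zeta)+W(\zeta')\le\Lambda|\zeta_l-\zeta'_l|.$$

The density $\varphi$ of a coordinate is unimodal and $h\le\sigma$. Hence, for all $u$,
$$\sum_{j\in\mathbb Z}\varphi(u+jh)\le\frac1h+\max\varphi\le\frac{3}{2h}.$$
The coordinate is therefore within $1/\Lambda$ of $h\mathbb Z$ with probability at most $3/(\Lambda h)=1/(2N)$. By a union bound, $W=1$ with probability at least $1/2$. ∎

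**Proof of Proposition III.5.** By (6), the summands are the independent variables
$$W(z^g)\big((-1)^{f(S_g)}-c\big)+(\sigma/\lambda)Z_g.$$
Since $z^g$ is independent of $S_g$, Lemma III.4 shows that each mean has the required sign and magnitude at least $1/8$. The first term lies in $[-1-c,1-c]$, so each centered summand is sub-Gaussian with variance proxy $1+\sigma^2/\lambda^2$. The Chernoff bound gives the claim. ∎

### B. Proofs for Section IV

**Proof of Theorem IV.1.** Every $f:\mathcal X^k\to\mathbb F_2$ can be written as $M_1(x_1)\cdots M_k(x_k)$ with widths $w_j=|\mathcal X|^j$ for $j<k$. For $j<k$, let $M_j(x)$ send the basis row vector of a prefix to that of the prefix extended by $x$. Let the column $M_k(x)$ list the values $f(\text{prefix},x)$. These widths do not depend on $f$.

*Noise.* Split the examples into $K=\ell R$ consecutive blocks of length $k$, with one tape per block. Place $u_j$ in the step that first visits the block's $j$-th example, and $u'_j$ in the step that revisits it. The schedule meets these entries in tape order. Let $z^g$ consist of the corresponding noise coordinates.

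Use (4) and (5) with $\sigma=\sqrt2/\mu$ and $\lambda=\theta/\sqrt2$. An admissible vector changes at most one $z^g$, so it changes $\Psi$ by at most $2\lambda=\theta\sqrt2$. Proposition III.3 gives safety.

*Architecture.* Assign $R$ blocks to each function. At each step, the shift (2) depends only on the current example and earlier releases. Let the gradient be $h$ times this shift, read as a $0/1$ vector. Its norm is at most $h\sqrt N\le1$, so every tape is written for its function.

Finally, $1+\sigma^2/\lambda^2\le5/(\theta\mu)^2$. By Proposition III.5, each required sign is wrong with probability at most $\beta/\ell$. ∎

**Proof of Theorem IV.2.** Let $k=\lceil144m^2/\beta^2\rceil$ and $\ell=\lceil\log_2(e^m/\beta)\rceil$. For $S\in\mathcal X^k$, let $p_S$ be the output law of $\mathcal A$ on an ordered sample of $m$ entries of $S$, drawn without replacement. The target law is $\pi=\mathbb E_{S\sim D^k}\,p_S$.

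*Step 1: $p_S$ is close to $\pi$.* By subsampling, changing one entry of $S$ changes $p_S(o)$ by a factor of at most $1+2m/k$. For $\pi(o)>0$, the successive ratios of the Doob martingale of $p_S(o)$ thus have conditional mean one and lie within $2m/k$ of one. It follows that
$$\mathbb E\big(p_S(o)/\pi(o)-1\big)^2\le(1+4m^2/k^2)^k-1\le8m^2/k.$$
Cauchy–Schwarz and summation over $o$ give $\mathbb E\|p_S-\pi\|_1\le3m/\sqrt k\le\beta/4$.

*Step 2: a short common description.* We use correlated sampling [25]. Let $\pi_0$ be the law of $\mathcal A$ on a fixed input. Group privacy gives $p_S,\pi\le e^m\pi_0$.

As public coins, draw independent $o_j\sim\pi_0$ and uniform $t_j\in[0,1]$. For a law $p\le e^m\pi_0$, define
$$J(p)=\min\{j\ge1:\ t_je^m\pi_0(o_j)\le p(o_j)\}.$$
Then $o_{J(p)}\sim p$, and $J(p)$ is geometric with mean $e^m$. Considering the first index accepted by either of two laws gives
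$$\mathbb P\big(J(p)\ne J(p')\big)=\frac{\|p-p'\|_1}{\sum_o\max(p(o),p'(o))}\le\|p-p'\|_1.$$
By two applications of Markov's inequality, with probability at least $1-2\beta$ the coins satisfy both
$$J(\pi)\le2^\ell\qquad\text{and}\qquad\mathbb P_S\big(J(p_S)\ne J(\pi)\big)\le1/4.$$

*Step 3: reading the description.* Let $f_j(S)$ be the $j$-th least significant bit of $J(p_S)-1$. These functions depend on $\mathcal A$ and the coins, but not on $D$. For coins as above, $|\mathbb E(-1)^{f_j}|\ge1/2$, and its sign gives the $j$-th bit of $J(\pi)-1$.

Theorem IV.1 with $c=0$ recovers $J(\pi)$ except with probability $\beta$. The provider outputs the corresponding $o_j$, which equals $o_{J(\pi)}\sim\pi$ with probability at least $1-3\beta$. The number of examples is $k\ell R$. ∎

**Proof of Corollary IV.3.** Take $k=\ell=d$, and let $\mathbf X$ be the $d\times d$ feature matrix of a block. Let $f_j$ be the determinant over $\mathbb F_2$ of $\mathbf X$ with column $j$ replaced by the labels. The labels are $\mathbf Xs$, so $f_j=s_j\det\mathbf X$.

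We have $\mathbb P(\det\mathbf X=1)=\prod_{i=1}^d(1-2^{-i})>1/4$. Thus $\mathbb E(-1)^{f_j}$ equals one if $s_j=0$ and is below $1/2$ if $s_j=1$. Apply Theorem IV.1 with $c=3/4$. ∎

**Proof of Theorem IV.4.** The construction of Mahajan and Vinay [23] expresses the $d\times d$ determinant, over any commutative ring, as a product $M_1\cdots M_d$. The first factor is a row and the last is a column. All factors have dimensions $O(d^2)$, and their entries are explicit linear forms in the input. Apply this to the functions $f_j$ of the previous proof. Then $L=d$ and $N=O(d^6)$.

*Noise.* Set
$$\sigma=\sqrt{2d}/\mu,\qquad\lambda=\theta/\Lambda,\qquad R=\lceil128(1+\sigma^2/\lambda^2)\ln(d/\beta)\rceil,\qquad K=dR.$$
Give the $K$ tapes disjoint sets of coordinates. Read $u_j$ from the sum over the steps of epoch $j$, and $u'_j$ from the sum over epoch $2d+1-j$. The vectors $z^g$ are then independent, with centered Gaussian coordinates of variance at least $\sigma^2$.

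An admissible vector moves each epoch sum by at most one, so it moves $(z^1,\dots,z^K)$ by at most $\sqrt{2d}$. By Lemma III.4, it moves $\Psi$ by at most $\lambda\Lambda\sqrt{2d}=\theta\sqrt{2d}$. Proposition III.3 gives safety.

*Architecture.* Let $n=\lceil2Kd\ln(Kd/\beta)\rceil$. Draw a public $n$-wise independent hash of the feature vector into $2^{\lceil\log_2Kd\rceil}$ buckets. Label $Kd$ buckets by pairs $(g,r)\in[K]\times[d]$. Examples in the other buckets have zero gradient. Define row $r$ of block $S_g$ as the $\mathbb F_2$-sum of the labeled examples in bucket $(g,r)$, and assign $R$ blocks to each $f_j$.

Given the earlier epochs, each shift (2) is linear in one matrix factor, and hence linear in $S_g$. It is therefore a sum over $\mathbb F_2$ of terms that each depend on one example. Let each example's gradient be $h$ times its own term, placed in the coordinates of its tape. The norm is at most one. The epoch sum of these gradients is $h$ times an integer vector congruent to the required shift, so every tape is written.

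*Correctness.* The feature vectors are distinct except with probability at most $n^22^{-d}$. At this cost in total variation, we may treat the bucket assignments as uniform, mutually independent and independent of the examples.

All $Kd$ labeled buckets are then nonempty except with probability $\beta$. Condition on such an assignment. Since $D_s$ is uniform on a subgroup, the rows are i.i.d. from $D_s$. Proposition III.5 with $c=3/4$ recovers all bits of $s$ except with probability $\beta$.

The quantities $N$, $\Lambda$, $K$ and $n$ are polynomially bounded. The hash can be a random polynomial over a binary field, and (1) evaluates $Q$ in polynomial time. ∎

### C. Proofs for Section V

Let $U$ be uniform on $\mathbb F_2^{d+1}$, and let $\chi_s(x,t)=(-1)^{\langle s,x\rangle+t}$. The $\chi_s$ are orthonormal in $L^2(U)$, and $D_s=(1+\chi_s)U$. We fix the public coins throughout.

**Proof of Theorem V.1.** Center the noise and multiply the transcript by the inverse Cholesky factor of its covariance. This map is lower triangular, so we obtain
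$$Y=\sum_iv_i(X_i;Y)+z,\qquad z\sim\mathcal N(0,I_q),$$
where the step-$t$ part of $v_i$ depends on $Y$ only through $Y_{<t}$. Safety for architectures with constant gradients says that every admissible vector has whitened norm at most $\mu$. Hence $\|v_i(x;y)\|_2\le\mu$ always. Given the data, $Y$ has density $\gamma(y-\sum_iv_i(X_i;y))$, where $\gamma$ is the standard Gaussian density.

Let $\eta,\eta',\eta''$ be independent standard real Gaussian vectors. Let $\omega$ be an independent standard complex Gaussian vector, whose real and imaginary parts have covariance $I/2$. For fixed $s$ and $y$, and $\zeta\in\mathbb C^q$, define
$$\mathcal E(v,\zeta)=e^{v^{\mathsf T}\zeta-\|v\|^2/2},\qquad\psi_i(\zeta)=\mathbb E_{X\sim U}\big[\chi_s(X)\,\mathcal E(v_i(X;y),\zeta)\big],$$
$$\Phi_r(\zeta)=\sum_i\mathbb E_\omega|\psi_i(\zeta+\sqrt r\,\omega)|^2,\qquad\Gamma(\zeta)=\mathbb E\,\Phi_2(\zeta+\eta'/\sqrt2+\mathrm i\eta'').$$
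For $\tau>0$, we use the cutoff
$$\kappa(y,z)=\mathbb P_\eta\big(\Gamma(z+\eta/\sqrt2)\le\tau^2\big).$$

*Step 1: $\kappa(y,z)\,\Phi_2(z)\le\tau^2$ for all real $z$.* We may assume $\Phi_2(z)>0$. Borell's reverse hypercontractive inequality [24], with exponents $-1$ and $0$, states that for $H\ge0$,
$$\mathbb E_\eta\Big[\Big(\mathbb E_{\eta'}H\big((\eta+\eta')/\sqrt2\big)\Big)^{-1}\Big]\le\exp\big(-\mathbb E\log H(\eta)\big).$$
Apply it to $H(u)=\mathbb E\,\Phi_2(z+u+\mathrm i\eta'')$. The inner expectation is then $\Gamma(z+\eta/\sqrt2)$.

The function $\Phi_2$ is the squared norm of an entire Hilbert-space-valued function of at most exponential growth. Its logarithm is therefore subharmonic on every complex line. The law of $\eta+\mathrm i\eta''$ is invariant under multiplication by unit complex numbers. Jensen's inequality and the sub-mean property give
$$\mathbb E\log H(\eta)\ge\mathbb E\log\Phi_2(z+\eta+\mathrm i\eta'')\ge\log\Phi_2(z).$$
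Thus $\mathbb E[1/\Gamma(z+\eta/\sqrt2)]\le1/\Phi_2(z)$, and Markov's inequality proves the claim.

*Step 2: replacing one example costs at most $\tau$.* Consider $\mathbb E[\mathbf 1\{\hat s\ne s\}\,\kappa(Y,z)]$, where $z$ is the actual noise and the examples are independent. Changing the law of $X_i$ from $U$ to $D_s$ changes this quantity by
$$\mathbb E_{X_{-i}}\int\mathbf 1\{\hat s(y)\ne s\}\,\gamma(\bar z)\,I_i(y,\bar z)\,dy,$$
where $\bar z=y-\sum_{j\ne i}v_j(X_j;y)$ and, writing $v=v_i(X;y)$,
$$I_i(y,\bar z)=\mathbb E_{X\sim U}\big[\chi_s(X)\,\mathcal E(v,\bar z)\,\kappa(y,\bar z-v)\big].$$
A Gaussian change of variables gives
$$\kappa(y,\bar z-v)=\mathbb E_\eta\big[\mathbf 1\{\Gamma(\bar z+\eta/\sqrt2)\le\tau^2\}\,\mathcal E(-\sqrt2v,\eta)\big].$$
Apply Cauchy–Schwarz in $\eta$. With an independent copy $X'$ and $v'=v_i(X';y)$, we get
$$I_i^2\le\kappa(y,\bar z)\;\mathbb E_{X,X'}\big[\chi_s(X)\chi_s(X')\,\mathcal E(v,\bar z)\,\mathcal E(v',\bar z)\,e^{2\langle v,v'\rangle}\big].$$
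The last expectation equals $\mathbb E_\omega|\psi_i(\bar z+\sqrt2\omega)|^2$, which is at most $\Phi_2(\bar z)$. Step 1 gives $|I_i|\le\tau$. As a function of $y$, $\gamma(\bar z)$ is the density of the run without example $i$, so it integrates to one.

*Step 3: the cutoff is rarely active under $U^n$.* We have $\mathbb E_\eta\Gamma(z+\eta/\sqrt2)=\Phi_4(z)$, so $1-\kappa\le\Phi_4(z)/\tau^2$. Let $\tilde z=\operatorname{Re}(z+2\omega)$, which has covariance $3I$. Bessel's inequality gives
$$\sum_s|\psi_i(z+2\omega)|^2\le\mathbb E_{X\sim U}\,e^{2\langle v,\tilde z\rangle-\|v\|^2},\qquad v=v_i(X;Y).$$
For fixed $X$, each step's part of $v$ is determined before that step's part of $\tilde z$ is drawn. Hence $e^{2\langle v,\tilde z\rangle-6\|v\|^2}$ has mean one, and the right side has mean at most $e^{5\mu^2}$. The law of $(Y,z)$ under $U^n$ does not depend on $s$, so
$$2^{-d}\sum_s\mathbb E_{U^n}[1-\kappa]\le ne^{5\mu^2}2^{-d}/\tau^2.$$

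*Conclusion.* Applying Step 2 to all $n$ examples yields
$$\mathbb P_{D_s^n}(\hat s\ne s)\ge\mathbb P_{U^n}(\hat s\ne s)-\mathbb E_{U^n}[1-\kappa]-n\tau.$$
Average over $s$, use Step 3, and take $\tau^3=e^{5\mu^2}2^{-d}$. ∎

**Proof of Theorem V.2.** Number the examples in the order of their batches. Fix $i\in B_t$, draw $X_{<i}$ from $U$ and $X_{>i}$ from $D_s$, and compare $X_i\sim U$ with $X_i\sim D_s$.

Condition on $X_{<i}$. Let $V$ be the entire noise sequence, with $\phi_t(X_i;Y_{<t})$ added at step $t$. The transcript is a function of $V$ and the examples other than $X_i$, so it suffices to compare the laws of $V$.

The prefix $Y_{<t}$ is determined by $X_{<i}$ and $V_{<t}=\xi_{<t}$. Thus $V$ is itself the transcript of an architecture, run on the dataset with $X_i$ at position $i$ and $\bot$ elsewhere. Its law $\nu_x$ given $X_i=x$ does not depend on $s$. By safety, $\rho_x=d\nu_x/d\nu_\bot$ satisfies $\int\rho_x^2\,d\nu_\bot\le e^{\mu^2}$.

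The total variation distance between the two laws of $V$ is
$$\frac12\int\big|\mathbb E_{X\sim U}[\chi_s(X)\rho_X]\big|\,d\nu_\bot.$$
By Cauchy–Schwarz and Bessel's inequality, its average over $s$ is at most $\frac12(e^{\mu^2}2^{-d})^{1/2}$. Summing over $i$ connects $D_s^n$ to $U^n$, under which the average success probability is at most $2^{-d}$. ∎
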